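# Random Access Game in Fading Channels with Capture: When Perfect CSI Is the Worst CSI

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of channel state information (CSI) is analyzed in a slotted ALOHA game whose nodes use threshold strategies. Hsu and Su showed that homogeneous nodes in interference limited Rayleigh fading do no better with perfect CSI than with none. We show that they do no better with perfect CSI than with *any* monotone CSI, whether noisy, quantized or absent. This holds under power capture and noiseless signal to interference plus noise ratio (SINR) capture, for every capture ratio $b\ge1$ and every fading law with a nondecreasing generalized failure rate.

The comparison extends to heterogeneous nodes under a regularity condition on the CSI. In Rayleigh fading, with no CSI or a Gaussian channel estimate, it holds for node $i$ if the transmission probabilities satisfy $p_i\ge p_j^b$ for all $j$. The exponent $b$ cannot be increased. For Gaussian estimates and $b>1$, the throughput of homogeneous nodes with $0<p<1$ strictly decreases with the estimation accuracy.

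Finally, for Rayleigh fading, $b>1$ and any noise level, one suitably designed noisy bit of CSI lets a large homogeneous network carry a total demand tending to $1$. With perfect CSI the limit is $1/e$.

## I. Introduction

Slotted ALOHA needs no central scheduler, so it is natural to treat its nodes as selfish players. MacKenzie and Wicker [1] took this view. Menache and Shimkin [2], [3] studied nodes that observe their own channels and minimize power subject to throughput demands. They showed that threshold strategies are best responses and that one equilibrium is best for all nodes. Ngo and Krishnamurthy [4] obtained threshold equilibria under multipacket reception.

With capture, the throughput depends on the spread of the received powers. Metzner [5] created such a spread by using several power levels. Hajek, Krishna and LaMaire [6] related the capture probability to the tail of the power distribution. Adireddy and Tong [7] used CSI-dependent transmission probabilities to reshape that distribution for cooperating nodes. The effect of estimation errors on queue stability was studied in [8].

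Giving selfish players more options can make them all worse off. This is the Braess paradox [9], which also arises in wireless channel selection [10]. The work closest to ours is that of Hsu and Su [11], who found such a paradox in the game of [2]. Their Theorems 2 and 4 show that perfect CSI gives homogeneous nodes in Rayleigh fading no more throughput than no CSI. These theorems cover power capture, and SINR capture with $b>1$ and vanishing noise. They do not cover partial CSI or other fading laws, and the paradox for heterogeneous nodes is illustrated in [11] only numerically.

In this paper, we prove a comparison theorem that contains both results. In an interference limited system with $b\ge1$ and a nondecreasing generalized failure rate, perfect CSI is the worst of all monotone CSI for homogeneous nodes. The fading class includes the Rayleigh, Rician, Nakagami, Weibull and lognormal laws. Under a regularity condition on the CSI, the theorem also covers heterogeneous nodes and yields an explicit condition on their demands.

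For Rayleigh fading and $b>1$, we further show that every improvement of a Gaussian channel estimate hurts homogeneous nodes in the absence of noise. With noise, we determine exactly when they lose from perfect CSI relative to no CSI. We also show that replacing a coarse CSI by perfect CSI can cost a large network a factor approaching $e$.

Section II formulates the game. Section III gives the comparison theorem and its consequences for equilibria. Section IV treats channel estimation, Section V treats noise, and Section VI concludes the paper.

## II. Problem Formulation

There are $n\ge2$ backlogged nodes, which transmit to a base station at a common fixed power. In a given slot, their power gains $X_i=|h_i|^2$ are independent and identically distributed (i.i.d.), with a continuous positive density on $(0,\infty)$.

### A. Fading and Capture Models

Let $\Lambda(x)=-\ln\Pr[X>x]$, so that $\Lambda(X)$ is a unit exponential variable. The function $g(x)=x\Lambda'(x)$ is the *generalized failure rate* [12].

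**Definition 1.** The fading is of *order* $d\ge0$ if $g(x)/x^d$ is nondecreasing.

**Example 1.** Rayleigh fading has $\Lambda(x)=x$ and order $1$. Every log-concave density has a nondecreasing $\Lambda'$ and hence order $1$. This covers Rician fading and Nakagami-$m$ fading with $m\ge1$. For Nakagami fading with $m<1$ and unit scale,
$$x^m/g(x)=\int_0^\infty(x+y)^{m-1}e^{-y}dy$$
is decreasing, so the order is $m$. Weibull fading, $\Lambda(x)=x^k$, has order $k$. Lognormal fading has order $0$, because $g(e^y)$ is the failure rate of a Gaussian variable.

For $c\ge1$, put $\psi_c(t)=\Lambda(c\Lambda^{-1}(t))$. For fading of order $d$, writing $x=\Lambda^{-1}(t)$ gives
$$\psi_c(0)=0,\qquad \psi_c'(t)=\frac{g(cx)}{g(x)}\ge c^d.\tag{1}$$

We use the two capture models of [11]. Suppose node $i$ transmits, and let $A$ be the set of other transmitting nodes.

1. *SINR capture:* the packet is received if $X_i>b\,(\nu+\sum_{j\in A}X_j)$, where $\nu\ge0$ is the noise to signal ratio.
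2. *Power capture:* the packet is received if $X_i>bX_j$ for all $j\in A$. Here $b$ is the quantity $1+\Delta$ of [11], and we set $\nu=0$.

The system is *interference limited* if $\nu=0$.

### B. Noncooperative Game Formulation

Node $i$ observes a real variable $Z_i$, its CSI. The pairs $(X_i,Z_i)$ are i.i.d.

**Definition 2.** The CSI is *monotone* if $\Pr[Z>z\mid X=x]$ is nondecreasing in $x$ and $\Pr[X>x\mid Z=z]$ is nondecreasing in $z$.

Perfect CSI ($Z=X$), no CSI (constant $Z$) and all ordered quantizers of $X$ are monotone.

A *threshold strategy* transmits when $Z$ exceeds a level, stays silent below it, and may randomize at the level. It is determined by its average transmission probability $p$. The success probability of a packet is nondecreasing in its gain. Hence, under monotone CSI, the threshold strategy maximizes a node's throughput for given $p$, whatever the other nodes do. Other strategies may tie with it. As in [11], **all nodes use threshold strategies throughout this paper**.

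Let $r_i^Z(\mathbf p)$ be the throughput of node $i$ at the profile $\mathbf p=(p_1,\dots,p_n)$. We write $r_i^*$ for perfect CSI and $r_i^0$ for no CSI. For a node with $p=e^{-\tau}$, define
$$L(t,\tau)=-\ln\Pr[\Lambda(X)>t\text{ and the node transmits}],\qquad t,\tau\ge0.$$

**Definition 3.** For $\kappa\ge1$, the CSI is *$\kappa$-regular* if $L(\kappa t,\kappa\tau)\le\kappa L(t,\tau)$ for all $t,\tau\ge0$.

*Remarks:*

1. Every CSI is $1$-regular, so regularity will impose no restriction for homogeneous nodes.
2. With no CSI we have $L=t+\tau$, so this case is $\kappa$-regular for all $\kappa$. Section IV proves the same for Gaussian channel estimates.

### C. Nash Equilibria

Node $i$ has a demand $\rho_i>0$. A profile is a *Nash equilibrium point* if each $p_i$ is the smallest probability that meets $\rho_i$, given the others. The demands are *achievable* if such a point exists. Vectors are compared componentwise. The next lemma is essentially due to [2], [3].

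**Lemma 1.** If some profile meets all demands, there is a least such profile, and it is a Nash equilibrium point. At this *least equilibrium*, $r_i^Z=\rho_i$ for all $i$. It is symmetric when the demands are equal.

*Proof.* Threshold strategies can be realized so that the event of transmitting grows with $p$. Thus $r_i^Z$ is continuous, nondecreasing in $p_i$, and nonincreasing in each other coordinate.

The set of profiles meeting all demands is therefore compact and closed under componentwise minimum. A minimizer of $\sum_ip_i$ over this set is its least element. If a node could lower its probability and still meet its demand, the new profile would also lie in the set, which is impossible. Equality of throughputs and demands follows by continuity. Symmetry follows from uniqueness of the least element. ∎

## III. Interference Limited Model

### A. Braess-like paradox for monotone CSI

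We first record the properties of $L$.

**Lemma 2.** For monotone CSI, the following hold.

(a) $L$ is nondecreasing in both arguments, and $L(t,\tau)\ge\max\{t,\tau\}$.

(b) $L(t,\tau)-t$ is nonincreasing in $t$.

(c) For each $E>\tau$, the equation $L(t,\tau)=E$ has exactly one solution $t$.

*Proof.* Part (a) follows from the definition of $L$. Let $s(y)$ be the probability of transmitting given $\Lambda(X)=y$. It is nondecreasing by Definition 2. Then
$$e^{t-L(t,\tau)}=\int_0^\infty e^{-y}s(t+y)\,dy$$
is positive and nondecreasing in $t$, which proves (b).

The function $L(\cdot,\tau)$ is continuous and runs from $\tau$ to $\infty$. If $L(t,\tau)>\tau$, then $s$ is positive somewhere in $(0,t)$, and hence on all of $[t,\infty)$. So $L(\cdot,\tau)$ is strictly increasing on $[t,\infty)$, which proves (c). ∎

The following theorem is the main result.

**Theorem 1.** Consider an interference limited system with $b\ge1$ and fading of order $d$. Let the CSI $Z$ be monotone and $\kappa$-regular, where $1\le\kappa\le b^d$. If $\mathbf p\in(0,1]^n$ and
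$$p_i\ge p_j^{\kappa}\quad\text{for all }j\ne i,\tag{2}$$
then
$$r_i^*(\mathbf p)\le r_i^Z(\mathbf p).\tag{3}$$
In particular, when $p_1=\dots=p_n$, perfect CSI minimizes the throughput over all monotone CSI.

Inequality (3) is strict if $\kappa<b^d$, all $p_j<1$, and for some node $j\ne i$ the law of the gain given transmission differs under $Z$ from that under perfect CSI.

*Proof.* We construct both systems on one probability space, so that every success of node $i$ under perfect CSI is also a success under $Z$.

Put $\tau_j=-\ln p_j$, and let $E_1,\dots,E_n$ be independent unit exponential variables. In both systems, node $j$ transmits if and only if $E_j>\tau_j$. In that case, let $t_j$ solve $L(t_j,\tau_j)=E_j$, and assign the gains
$$X_j^*=\Lambda^{-1}(E_j),\qquad X_j^Z=\Lambda^{-1}(t_j).$$
The first system is that of perfect CSI. By Lemma 2,
$$\Pr[E_j>\tau_j,\ t_j>t]=\Pr[E_j>L(t,\tau_j)]=e^{-L(t,\tau_j)}.$$
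Hence the transmitting nodes and their gains in the second system have the law induced by $Z$. Lemma 2(a) also gives $t_j\le E_j$.

Let $j\ne i$ transmit, and let $c\ge b$. By (1), the function $\psi_c(t)-\kappa t$ is nonnegative and nondecreasing. By (2), $\tau_i\le\kappa\tau_j$. Therefore
$$
\begin{aligned}
L(\psi_c(t_j),\tau_i)&\le L(\psi_c(t_j),\kappa\tau_j)\\
&\le L(\kappa t_j,\kappa\tau_j)+\psi_c(t_j)-\kappa t_j\\
&\le\kappa E_j+\psi_c(t_j)-\kappa t_j\\
&\le\psi_c(E_j).
\end{aligned}\tag{4}
$$
The four steps use Lemma 2(a), Lemma 2(b), regularity, and $t_j\le E_j$, respectively.

Suppose node $i$ succeeds under perfect CSI. For each other transmitting node $j$, the ratio $c=X_i^*/X_j^*$ exceeds $b$, and $\psi_c(E_j)=E_i=L(t_i,\tau_i)$. By (4) and Lemma 2, $t_i\ge\psi_c(t_j)$. Equivalently,
$$X_i^Z/X_j^Z\ge X_i^*/X_j^*.$$
When $\nu=0$, increasing these ratios preserves success in both capture models. This proves (3).

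For strictness, take the node $j$ named in the statement. Its two gain laws differ, so $t_j<E_j$ with positive probability. On this event, the last step of (4) is strict for $c=b$, because $\kappa<b^d$. Thus, with positive probability, all nodes other than $i$ and $j$ are silent and
$$L(\psi_b(t_j),\tau_i)<E_i<\psi_b(E_j).$$
Node $i$ then transmits, succeeds under $Z$, and fails under perfect CSI. ∎

*Remarks:*

1. Theorems 2 and 4 of [11] correspond to Rayleigh fading, constant $Z$ and equal probabilities.
2. For equal probabilities, the coupling shows that the logarithms of the transmitted gains are ordered in the dispersive order. The link between that order and increasing failure rates is classical [13, Sec. 3.B].
3. The proof compares node $i$ with one node at a time. It therefore also covers gains $\mu_jX_j$ with unequal path losses. It suffices that, for each $j\ne i$, we have $b_j=b\mu_j/\mu_i\ge1$, and that $\kappa_j$-regularity and $p_i\ge p_j^{\kappa_j}$ hold for some $\kappa_j\in[1,b_j^d]$.

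### B. Equilibrium point analysis

We now fix the demands and compare the power spent at equilibrium. We will use [11, Lemma 1], which states that, under SINR capture in Rayleigh fading,
$$r_i^0(\mathbf p)=e^{-b\nu}p_i\prod_{j\ne i}(1-\beta p_j),\qquad\beta=\frac b{1+b}.\tag{5}$$

**Theorem 2.** Let the system, the CSI $Z$ and $\kappa$ be as in Theorem 1. Suppose that one of the following holds.

(i) The demands are equal and achievable with perfect CSI.

(ii) The demands are achievable with $Z$, and the least equilibrium $\mathbf p$ satisfies $\rho_{\min}\ge p_{\max}^\kappa$.

(iii) $\sum_i\rho_i\le1/e$ and $\rho_{\min}\ge(e\rho_{\max})^\kappa$.

(iv) The model is SINR capture in Rayleigh fading, $Z$ is constant, the demands are achievable without CSI, and $\rho_{\min}\ge(e\rho_{\max})^b$.

Then the least equilibrium $\mathbf p$ under $Z$ exists, and **every** equilibrium $\mathbf q$ under perfect CSI satisfies $\mathbf q\ge\mathbf p$. Moreover, $q_i>p_i$ whenever (3) is strict at $\mathbf p$.

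*Proof.* (i) The least equilibrium under perfect CSI is symmetric. By Theorem 1, it also meets the demands under $Z$. Lemma 1 gives the claim.

(ii) Let $\mathbf m=\min\{\mathbf p,\mathbf q\}$. A throughput cannot exceed the transmission probability, so $m_i\ge\rho_i\ge m_j^\kappa$ for all $i,j$. If $m_i=p_i$, then $r_i^Z(\mathbf m)\ge r_i^Z(\mathbf p)=\rho_i$. If $m_i=q_i$, then Theorem 1 gives
$$r_i^Z(\mathbf m)\ge r_i^*(\mathbf m)\ge r_i^*(\mathbf q)\ge\rho_i.$$
Hence $\mathbf m$ meets all demands under $Z$, and $\mathbf p\le\mathbf m\le\mathbf q$.

(iii) A packet sent alone is always received. With any CSI, the profile with entries $e\rho_j/(1+e\rho_j)$ therefore gives node $i$ a throughput of at least
$$\frac{e\rho_i}{\prod_j(1+e\rho_j)}\ge\rho_i.$$
So both games have least equilibria, with entries at most $e\rho_i$. Now apply (ii).

(iv) Put $y_j=\beta p_j$ and $o_j=y_j/(1-y_j)$. If every $o_j$ is multiplied by $\theta$, then (5) becomes
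$$\frac{\theta o_i}{\beta\prod_j(1+\theta o_j)}.$$
Its logarithmic derivative at $\theta=1$ is $1-\sum_jy_j$. If this were negative, a smaller profile would meet all demands. Hence $\sum_jy_j\le1$.

Let $y_k$ be the largest entry. Concavity of $\ln(1-y)$ gives
$$\prod_{j\ne k}(1-y_j)\ge(1-y_k)^{\sum_{j\ne k}y_j/y_k}\ge(1-y_k)^{(1-y_k)/y_k}\ge\frac1e.$$
Thus $p_{\max}\le e\rho_{\max}$, and (ii) applies with $\kappa=b$.

Finally, suppose (3) is strict at $\mathbf p$ and $q_i=p_i$. Then $\rho_i=r_i^Z(\mathbf p)>r_i^*(\mathbf p)\ge r_i^*(\mathbf q)$, a contradiction. ∎

**Example 2.** Take $b=5$ and $\rho_{\max}=0.05$. The last condition in (iv) holds once $\rho_{\min}\ge5\times10^{-5}$, so the demands may differ by a factor of $1000$.

*Discussion:* The following cases show the role of the hypotheses of Theorem 1.

1. *The exponent is sharp.* Take $n=2$ and Rayleigh fading, and suppose both nodes transmit. Node 1 succeeds with probability $\Pr[E_1-bE_2>0]$ without CSI. By memorylessness, it succeeds with probability $\Pr[E_1-bE_2>b\tau_2-\tau_1]$ with perfect CSI. Hence $r_1^*\le r_1^0$ *if and only if* $p_1\ge p_2^b$.

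2. *It is also sharp for the demands.* In the same system, take demands $(\epsilon,\epsilon^a)$ with $a>b$ and $\epsilon\to0$, and compare the least equilibria. By (5), $p_2\ge\rho_2/(1-\beta\epsilon)$. With perfect CSI, $q_2\le e\rho_2$, and a packet of node 2 fails only if $X_1>-(\ln q_2)/b$. This event has probability $q_2^{1/b}=o(\epsilon)$. So $q_2<p_2$ for small $\epsilon$.

3. *The condition $b\ge1$ is needed.* Take SINR capture with $b<1$, Rayleigh fading, and equal probabilities $p\to0$. With perfect CSI, a packet survives a single interferer with probability tending to $1$. Thus $r_i^*/p=1-o(p)$, which exceeds $r_i^0/p=(1-\beta p)^{n-1}$ for small $p$.

4. *A condition on the fading is needed.* If $g(x)\to0$ as $x\to\infty$, then $\psi_b(t)-t\to0$ as $t\to\infty$. Take $n=2$, $b>1$ and equal probabilities $p\to0$. With perfect CSI, a node wins a collision with probability tending to $1/2$. Without CSI, it wins with probability $\Pr[X_1>bX_2]<1/2$.

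5. *Regularity cannot be dropped when $\kappa>1$.* Take $n=2$, $p_2^\kappa\le p_1<p_2$, and let $Z$ indicate whether $\Lambda(X)>\tau_2$. Node 2 acts as with perfect CSI, while node 1 transmits at stochastically lower gains. Hence $r_1^Z<r_1^*$.

## IV. Channel Estimation Model

Theorem 1 compares partial CSI with perfect CSI. We now compare two levels of partial CSI in Rayleigh fading. Let
$$h=\sqrt\alpha\,\hat h+\sqrt{1-\alpha}\,\xi,\qquad X=|h|^2,\qquad Z=|\hat h|^2,$$
where $\hat h$ and $\xi$ are independent standard circular complex Gaussian variables. This is the usual model of a noisy or outdated estimate. The *accuracy* $\alpha$ runs from $0$ (no CSI) to $1$ (perfect CSI). We denote the throughput by $r_i^\alpha$.

### A. Analysis of the transmitted gain

For $\tau>0$, define
$$s(x)=\Pr[Z>\tau\mid X=x],\qquad J(x,\tau,\alpha)=\Pr[X>x,Z>\tau].$$
The variable $X$ depends continuously on $\alpha$ and is always a unit exponential. Hence $J$ is continuous in $(x,\alpha)\in[0,\infty)\times[0,1]$. Also, $J(x,\tau,1)=e^{-\max\{x,\tau\}}$.

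**Lemma 3.** For $0<\alpha<1$, the following hold.

(a) $s'/s$ is positive and strictly decreasing.

(b) $\alpha\,\partial_\alpha J=xe^{-x}s'(x)=-x(J_{xx}+J_x)$.

(c) $J(\kappa x,\kappa\tau,\alpha)\ge J(x,\tau,\alpha)^\kappa$ for all $\kappa\ge1$.

*Proof.* See the Appendix. ∎

The function $s$ is a Marcum $Q$-function, and its log-concavity is known [14]. Part (b) is a form of the Kolmogorov equation of the Gauss–Markov channel.

### B. Braess-like paradox for estimated CSI

The next proof follows the quantiles of a distribution along a diffusion. Kim and Milman [15] used log-concavity along such a flow to construct contractions.

**Theorem 3.** Consider an interference limited system with Rayleigh fading and $b>1$.

(i) If $\mathbf p\in(0,1]^n$ and $p_i\ge p_j^b$ for all $j\ne i$, then $r_i^*(\mathbf p)\le r_i^\alpha(\mathbf p)$ for every $\alpha$.

(ii) For $0<p<1$, the throughput $r_i^\alpha(p,\dots,p)$ is strictly decreasing in $\alpha\in[0,1]$.

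Part (i) also holds for $b=1$.

*Proof.* (i) The pair $(X,Z)$ is exchangeable, so Lemma 3(a) shows that the CSI is monotone. Since $L=-\ln J$, Lemma 3(c) shows that it is $b$-regular. Both properties are immediate for $\alpha\in\{0,1\}$, as is the regularity inequality at $\tau=0$. Theorem 1 now applies with $\kappa=b$.

(ii) Put $\tau=-\ln p$. For $v\in(0,p)$, let $x_\alpha(v)$ be the unique solution of $J(x,\tau,\alpha)=v$. It is continuous in $(\alpha,v)$, strictly decreasing in $v$, and tends to $\infty$ as $v\to0$. Since $J_x=-e^{-x}s(x)$, implicit differentiation and Lemma 3(b) give
$$\alpha\,\partial_\alpha\ln x_\alpha(v)=\frac{s'}{s}\bigl(x_\alpha(v)\bigr),\qquad0<\alpha<1.$$
By Lemma 3(a) and continuity at the endpoints,
$$\frac{x_\alpha(v)}{x_\alpha(v')}\ \text{ is strictly decreasing in }\alpha\in[0,1]\quad\text{whenever }v<v'.\tag{6}$$

Let $V_1,\dots,V_n$ be independent and uniform on $(0,1)$. Let node $j$ transmit when $V_j<p$, with gain $x_\alpha(V_j)$. This realizes the system for all $\alpha$ at once.

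Fix $\alpha<\alpha'$. If node $i$ succeeds at $\alpha'$, then $V_i<V_j$ for every other transmitting node $j$. By (6), node $i$ also succeeds at $\alpha$.

For strictness, choose $v<v'$ such that the ratio in (6) equals $b$ at $\alpha'$. It then exceeds $b$ at $\alpha$. After a slight increase of $v$, it is below $b$ at $\alpha'$ and still above $b$ at $\alpha$. The same holds on an open set of pairs $(v,v')$. With positive probability, $(V_i,V_j)$ lies in this set and all other nodes are silent. ∎

By Lemma 1, equal demands that are achievable at one accuracy are therefore achievable at every lower accuracy, with no more power.

## V. Capture Models with Noise

### A. Braess-like paradox for SINR capture

With noise, CSI also helps a node to avoid deep fades. The next theorem weighs this benefit exactly against the loss of capture. For $\mathbf p\in(0,1)^n$, define
$$w_j=\frac{p_j}{(1+b)(1-p_j)},\qquad
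\Psi_i(\mathbf p)=\prod_{j\ne i}(1+w_j)-\frac1{p_i}\Bigl[\prod_{j\ne i}(1+w_jp_j^b)-1\Bigr].$$

**Theorem 4.** Consider SINR capture in Rayleigh fading, with $b>1$ and $\nu>0$.

(i) If $p_i\ge p_j^b$ for all $j\ne i$, then $r_i^0(\mathbf p)-r_i^*(\mathbf p)$ has the sign of $\Psi_i(\mathbf p)-\min\{e^{b\nu},1/p_i\}$.

(ii) For equal probabilities $p\in(0,1)$, there is a unique $p_0\in(0,1)$ such that $r_i^*>r_i^0$ for $p<p_0$ and $r_i^*<r_i^0$ for $p>p_0$. Moreover, $np_0\to b(1+b)\nu$ as $n\to\infty$.

*Proof.* (i) Put $\Pi=\prod_{j\ne i}(1-p_j)$. Since $\tau_i\le b\tau_j$, any gain of node $i$ that overcomes a transmitting node already exceeds $\tau_i$. Also,
$$\int_{\tau_j}^\infty e^{-bx}e^{-x}dx=(1-p_j)w_jp_j^b.$$
Summing over the sets of interferers gives the throughput formula of [11, Sec. III] in the form
$$r_i^*=\Pi\min\{p_i,e^{-b\nu}\}+e^{-b\nu}\Pi\Bigl[\prod_{j\ne i}(1+w_jp_j^b)-1\Bigr].$$
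By (5), $r_i^0=e^{-b\nu}p_i\Pi\prod_{j\ne i}(1+w_j)$. Subtracting and dividing by $e^{-b\nu}p_i\Pi$ proves (i).

(ii) For equal probabilities,
$$\Psi_i=1+\sum_{k=1}^{n-1}\binom{n-1}k\frac1{(1+b)^k}\Bigl(\frac p{1-p}\Bigr)^{k-1}\Bigl(\frac{1-p^{bk}}{1-p}-1\Bigr).$$
The quotient $(1-p^{bk})/(1-p)$ is a secant slope of the strictly convex function $x^{bk}$, so it increases strictly from $1$. Thus $\Psi_i$ increases strictly from $1$. Meanwhile, $\min\{e^{b\nu},1/p\}$ is nonincreasing and runs from $e^{b\nu}$ to $1$. The two functions cross exactly once.

At $p=\lambda/n$, the first product in $\Psi_i$ tends to $e^{\lambda/(1+b)}$, and the subtracted term is $O(n^{1-b})$. Comparing this limit with $e^{b\nu}$ gives the limit of $np_0$. ∎

*Discussion:*

1. At any fixed positive noise level, perfect CSI helps when $p$ is small enough. The small noise condition in [11, Theorem 2] must therefore depend on $p$. Theorem 4 gives its exact form.
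2. The second numerical example of [11] has $b=5$, $\nu=0.01$ and $\mathbf p=(0.58,0.088)$. Here $e^{b\nu}\approx1.051$, $\Psi_1\approx1.016$ and $\Psi_2\approx1.058$. So node 1 gains and node 2 loses, in agreement with the throughputs listed there.

### B. Size of the Braess-like paradox

Let $R_n^Z=n\max_pr_1^Z(p,\dots,p)$, and define $R_n^*$ likewise. By Lemma 1, $R_n^Z$ is the largest achievable total of $n$ equal demands.

**Theorem 5.** Let $b>1$, and let the fading have order $d>0$. Under power capture, and under SINR capture with any fixed $\nu\ge0$, there are monotone binary CSI variables $Z^{(n)}$ such that
$$\lim_{n\to\infty}R_n^*=\frac1e,\qquad\lim_{n\to\infty}R_n^{Z^{(n)}}=1.$$
In an interference limited system, the supremum of $R_n^Z/R_n^*$ over all $n$ and all monotone $Z$ is exactly $e$.

*Proof.* Consider perfect CSI with a common threshold. Let $E_{(1)}>E_{(2)}$ be the two largest of the variables $\Lambda(X_j)$. By (1), a packet is received only if exactly one node transmits or $E_{(1)}>b^dE_{(2)}$.

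The first event has probability at most $(1-1/n)^{n-1}$. The second does not depend on $p$. Its probability tends to $0$, because $E_{(1)}-E_{(2)}$ is a unit exponential and $E_{(2)}\to\infty$ in probability.

Conversely, at $p=1/n$ the threshold exceeds $b\nu$ for large $n$, so $R_n^*\ge(1-1/n)^{n-1}$. This proves the first limit.

For the second limit, we let the CSI imitate the power levels of [5], by shaping the transmitted gains as in [7]. The nodes will still use threshold strategies at a fixed power.

Fix an integer $K$ and numbers $\mu,\epsilon>0$. By (1), $\Lambda(x)\ge x^d\Lambda(1)$ for $x\ge1$, so $X$ has a finite mean. Define recursively
$$a_k=b\Bigl(\nu+1+\frac{K\mu}\epsilon\sum_{l<k}\mathbb E[X\mid X>a_l]\Bigr),\qquad k=1,\dots,K.$$
Independently for each node, and given its gain $X$, assign the label $k$ with probability
$$\frac{\mu\,\mathbf 1\{X>a_k\}}{n\Pr[X>a_k]},$$
and assign no label otherwise. For large $n$, these probabilities sum to at most $1$.

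The node observes only the bit $Z$ that indicates whether it has a label. Since $\Pr[Z=1\mid X=x]$ is nondecreasing, the gain is stochastically larger given $Z=1$ than given $Z=0$. So this CSI is monotone. The threshold strategy with $p=K\mu/n$ transmits exactly when $Z=1$.

Each label has probability $\mu/n$. Let $I_k$ be the total gain of the nodes with labels below $k$. Its mean is $\mu\sum_{l<k}\mathbb E[X\mid X>a_l]$. By Markov's inequality, with probability at least $1-\epsilon$ we have $b(\nu+I_k)<a_k$ for all $k$. On this event, a packet is received in either capture model whenever the highest label present belongs to exactly one node. Hence
$$R_n^Z\ge\sum_{l=1}^K\mu\Bigl(1-\frac{l\mu}n\Bigr)^{n-1}-\epsilon
\ \longrightarrow\ \mu\sum_{l=1}^Ke^{-l\mu}-\epsilon.$$
As $K\to\infty$, the right side tends to $\mu/(e^\mu-1)-\epsilon$. This is arbitrarily close to $1$ for small $\mu$ and $\epsilon$.

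Since $b>1$, at most one packet is received per slot, so $R_n^Z\le1$. The supremum of $R_n^Z$ over monotone binary CSI therefore tends to $1$, which gives the required sequence.

When $\nu=0$, we have $R_n^*\ge(1-1/n)^{n-1}>1/e$ for every $n$. The ratio is thus always below $e$, and the two limits show that it approaches $e$. ∎

In particular, fix equal demands whose total lies strictly between $1/e$ and $1$. A sufficiently large network has an equilibrium with one noisy bit of CSI, but has no equilibrium in threshold strategies with perfect CSI.

## VI. Conclusion

We studied how the quality of CSI affects selfish nodes that use threshold strategies. In interference limited systems with $b\ge1$ and a nondecreasing generalized failure rate, perfect CSI is the worst monotone CSI for homogeneous nodes. For regular CSI, the comparison extends to heterogeneous nodes under condition (2).

For homogeneous nodes in noiseless Rayleigh fading with $b>1$, every increase in the accuracy of a Gaussian estimate lowers the throughput. For $b>1$ and fading of positive order, perfect CSI can cost a large network a factor approaching $e$ at any noise level.

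Condition (2) with $\kappa=b$ is also necessary when two Rayleigh nodes are compared with the case of no CSI. For more nodes, we have shown only that it is sufficient.

## Appendix: Proof of Lemma 3

Put $u=\alpha x/(1-\alpha)$, $y=\tau/(1-\alpha)$ and $\pi_k(u)=e^{-u}u^k/k!$. Given $X=x$, the variable $2Z/(1-\alpha)$ is noncentral chi-square with two degrees of freedom and noncentrality $2u$. Its Poisson mixture representation gives
$$s(x)=S(u,y)=\sum_{k\ge0}\pi_k(u)A_k(y),\qquad A_k(y)=\sum_{l=0}^k\pi_l(y).$$
The series may be differentiated term by term. Using $\pi_k'=\pi_{k-1}-\pi_k$, with $\pi_{-1}=0$, we obtain
$$
\begin{aligned}
S_u&=\sum_k\pi_k(u)\pi_{k+1}(y),\\
uS_{uu}&=\sum_k(k-u)\pi_k(u)\pi_{k+1}(y),\\
yS_y&=-\sum_k(k+1)\pi_k(u)\pi_{k+1}(y).
\end{aligned}\tag{7}
$$

(a) Let $\omega_k=\pi_{k+1}(y)/A_k(y)>0$. Its reciprocal
$$\frac1{\omega_k}=\sum_{m=1}^{k+1}\frac{(k+1)!}{(k+1-m)!\,y^m}$$
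is strictly increasing in $k$. By (7), $S_u/S=\mathbb E[\omega_N]$, where $\Pr[N=k]$ is proportional to $A_k(y)u^k/k!$. This mean is positive. Its derivative with respect to $\ln u$ is $\operatorname{Cov}(\omega_N,N)<0$, which proves (a).

(b) By (7), $yS_y=-(uS_{uu}+uS_u+S_u)$. Also, $\alpha\partial_\alpha u=u/(1-\alpha)$ and $\alpha\partial_\alpha y=\alpha y/(1-\alpha)$. Hence
$$
\alpha\,\partial_\alpha s=uS_u-\frac\alpha{1-\alpha}(uS_{uu}+S_u)=xs'-xs''-s'=-e^x\bigl(xe^{-x}s'\bigr)'.
$$
Since $J=e^{-\tau}-\int_0^xe^{-v}s(v)\,dv$, integration gives $\alpha\partial_\alpha J=xe^{-x}s'$. The second equality follows from $J_x=-e^{-x}s$.

(c) By (a), the ratio
$$\frac{J}{-J_x}=\int_0^\infty e^{-v}\,\frac{s(x+v)}{s(x)}\,dv$$
is nonincreasing in $x$. Therefore $JJ_{xx}\le J_x^2$.

Put $\alpha=e^{-\sigma}$, so that (b) reads $J_\sigma=x(J_{xx}+J_x)$. Define
$$\mathcal AF=F_\sigma-x\bigl(F_{xx}/\kappa+F_x\bigr).$$
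For $x,\sigma>0$, direct differentiation gives
$$\mathcal A\bigl[J(\kappa x,\kappa\tau,e^{-\sigma})\bigr]=0,\qquad
\mathcal A[J^\kappa]=(\kappa-1)\,xJ^{\kappa-2}(JJ_{xx}-J_x^2)\le0.$$
Thus
$$D(x,\sigma)=J(x,\tau,e^{-\sigma})^\kappa-J(\kappa x,\kappa\tau,e^{-\sigma})$$
satisfies $\mathcal AD\le0$. It is continuous on $[0,\infty)^2$, vanishes when $x=0$ or $\sigma=0$, and satisfies $|D|\le e^{-\kappa x}$.

Suppose $D$ is positive somewhere. Then $e^{-\sigma}D$ attains a positive maximum at a point with $x,\sigma>0$. At that point, $D_x=0$, $D_{xx}\le0$ and $D_\sigma=D>0$. This gives $\mathcal AD>0$, a contradiction. Hence $D\le0$, which proves (c). ∎

## References

[1] A. B. MacKenzie and S. B. Wicker, "Selfish users in Aloha: A game-theoretic approach," in *Proc. IEEE VTC*, 2001.

[2] I. Menache and N. Shimkin, "Rate-based equilibria in collision channels with fading," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

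[3] I. Menache and N. Shimkin, "Efficient rate-constrained Nash equilibrium in collision channels with state information," in *Proc. IEEE INFOCOM*, 2008.

[4] M. H. Ngo and V. Krishnamurthy, "Game theoretic cross-layer transmission policies in multipacket reception wireless networks," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[5] J. J. Metzner, "On improving utilization in ALOHA networks," *IEEE Trans. Commun.*, vol. 24, 1976.

[6] B. Hajek, A. Krishna, and R. O. LaMaire, "On the capture probability for a large number of stations," *IEEE Trans. Commun.*, vol. 45, 1997.

[7] S. Adireddy and L. Tong, "Exploiting decentralized channel state information for random access," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[8] J. Jeon and A. Ephremides, "Channel-aware random access in the presence of channel estimation errors," arXiv:1302.4755, 2013.

[9] D. Braess, "Über ein Paradoxon aus der Verkehrsplanung," *Unternehmensforschung*, vol. 12, 1968.

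[10] S. M. Perlaza, S. Lasaulce, and M. Debbah, "Equilibria of channel selection games in parallel multiple access channels," *EURASIP J. Wireless Commun. Netw.*, 2013:15.

[11] F.-T. Hsu and H.-J. Su, "Random access game in fading channels with capture: Equilibria and Braess-like paradoxes," arXiv:1003.0090, 2010.

[12] M. A. Lariviere, "A note on probability distributions with increasing generalized failure rates," *Oper. Res.*, vol. 54, 2006.

[13] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[14] Y. Sun, Á. Baricz, and S. Zhou, "On the monotonicity, log-concavity, and tight bounds of the generalized Marcum and Nuttall Q-functions," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[15] Y.-H. Kim and E. Milman, "A generalization of Caffarelli's contraction theorem via (reverse) heat flow," *Math. Ann.*, vol. 354, 2012.
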